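# Sharp Conditions for Convergence on Fine Meshes of a Local Maximizer Algorithm for Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint that must hold over an interval is often handled by discretizing the interval adaptively and evaluating gradients only at local maximizers over the mesh. Panier and Tits showed that the algorithm of Gonzaga, Polak and Trahan, which works in this way, can converge to a nonstationary point when the initial mesh is coarse. We ask when a fine initial mesh removes the difficulty, for the algorithm as Panier and Tits describe it. Let the mesh with $q$ cells be refined when the optimality tolerance falls below $\epsilon_q$, where $\epsilon_q\to0$. For every such schedule there is a linear problem in two variables, with $C^\infty$ data and finite sets of maximizers, on which the algorithm fails from every initial mesh and every starting point. For smooth problems with finite sets of maximizers, whose constraint lies in a given Denjoy–Carleman class as a function of the index, a fine initial mesh always suffices for bounded runs if and only if the class is quasi-analytic and $q^2\epsilon_q\to\infty$. If the constraint is flat to order at most $p$ in the index and $q^2\epsilon_q$ is large enough, a bounded run spends $O(\epsilon_q^{-\max\{2,p/2\}})$ iterations on a fine mesh. This exponent is attained for every even $p\ge4$.

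**Key words.** Semi-infinite optimization, adaptive discretization, feasible directions, jamming, quasi-analytic classes

## 1. Introduction

Design specifications that must be met over a range of times or frequencies lead to problems of the form

$$(P)\qquad \text{minimize } f(x)\ \text{ s.t. }\ \phi(x,\omega)\le0\quad\forall\,\omega\in[0,1],$$

where $x\in\mathbb R^n$. Polak and Mayne [2] replace the interval by a progressively refined mesh, and compute a search direction from the gradients at all nearly active mesh points. Gonzaga, Polak and Trahan [3] save most of these gradients by keeping only the nearly active *local maximizers*. Panier and Tits [1] showed that the latter algorithm can jam on a mesh of two points, and repaired it by remembering gradients from earlier iterates and trial points. Memory is also used in later work such as [5].

In [1] the failure is attributed to the coarseness of the mesh, and convergence is said to be preserved if the initial mesh is fine enough. In this paper we determine when that is so. The outline of the algorithm in [1] does not specify the tolerance $\epsilon_q$ below which the mesh with $q$ cells is refined, so we allow every schedule with $\epsilon_q\to0$.

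Under the assumptions recorded in [1], no schedule makes the statement true, even for $C^\infty$ linear problems in two variables. It does hold, for bounded runs, when the gradients are locally Lipschitz, the number of local maximizers is locally bounded, and $q^2\epsilon_q\to\infty$. None of these three conditions can be dropped. Among Denjoy–Carleman smoothness classes, the dividing line is exactly quasi-analyticity. We also bound the number of iterations per mesh for constraints of finite order of flatness. Examples with polynomial data of even degree $p\ge4$ attain the bound. For $p\ge6$ they show that using only local maximizers can cost more gradients than using all nearly active points.

Jamming goes back to Wolfe [4], and our first three examples build on the first example of [1]. Still [6] estimates the error of the discretized solution, and Duval and Peyré [7] show that discretized solutions can involve pairs of adjacent points on arbitrarily fine grids. Neither work concerns the refinement test. We know of no earlier necessary and sufficient condition, or sharp iteration bound, for this algorithm.

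Section 2 states the algorithm and the property under study. Section 3 gives examples of failure on arbitrarily fine meshes. Section 4 proves convergence and combines it with the examples into the main theorem. Section 5 counts iterations, and Section 6 contains final remarks.

## 2. Preliminaries

We call $\phi(x,\cdot)$ the *profile* at $x$. Its maximum over $[0,1]$ is $\psi(x)$, and its set of maximizers is $\Omega(x)$. The following assumptions hold throughout. The first two are those of [1], and the third is the assumption of [3] recorded in [1].

**Assumption 1.** $f$ is continuously differentiable, and $\phi$ and $\nabla_x\phi$ are continuous.

**Assumption 2.** If $\psi(x)\ge0$, then $0\notin\mathrm{co}\{\nabla_x\phi(x,\omega)\mid\omega\in\Omega(x)\}$.

**Assumption 3.** $\Omega(x)$ is finite for every $x$.

A feasible $x$ is a *Kuhn-Tucker point* if $-\nabla f(x)$ is a nonnegative combination of gradients $\nabla_x\phi(x,\omega)$ with $\phi(x,\omega)=0$.

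*Mesh $q$* is the set $\Omega_q=\{0,h,2h,\dots,1\}$, where $h=1/q$. Put $\psi_q(x)=\max_{\Omega_q}\phi(x,\cdot)$ and $\psi_q^+=\max\{0,\psi_q\}$. A mesh point $\omega$ is *$\epsilon$-active* if $\phi(x,\omega)\ge\psi_q^+(x)-\epsilon$. It is a *left local maximizer* if

$$\phi(x,\omega)>\phi(x,\omega-h)\quad\text{and}\quad\phi(x,\omega)\ge\phi(x,\omega+h),$$

a condition being void when the neighbor does not exist. With $W$ the set of $\epsilon$-active left local maximizers, the search direction solves

$$\begin{cases}\text{minimize }\ \frac12\|d\|^2+v\\ \text{s.t. }\ \langle\nabla f(x),d\rangle-\gamma\psi_q^+(x)\le v\\ \qquad\langle\nabla_x\phi(x,\omega),d\rangle\le v\quad\forall\,\omega\in W.\end{cases}\tag{2.1}$$

The following is the algorithm of [3] as outlined in [1, Section 2], with the threshold made explicit.

**Algorithm L.**

*Parameters.* $\alpha,\beta\in(0,1)$; $\gamma,\delta>0$; a *schedule* of numbers $\epsilon_q>0$ with $\epsilon_q\to0$.

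*Data.* $x_0\in\mathbb R^n$; an integer $q_0\ge1$.

*Step 0. Initialization.* Set $i=0$ and $q=q_0$.

*Step 1. New mesh.* Pick any $\epsilon\ge\epsilon_q$.

*Step 2. Search direction.* Solve (2.1) at $x_i$, with solution $(d_i,v_i)$ and optimal value $\tau_i$.

*Step 3. Test.* If $\tau_i<-\delta\epsilon$, go to Step 4. Otherwise halve $\epsilon$. If still $\epsilon\ge\epsilon_q$, go to Step 2. If not, call $x_i$ a *refinement point*, double $q$ and go to Step 1.

*Step 4. Line search.* Let $t_i$ be the first $t$ among $1,\beta,\beta^2,\dots$ such that

- $\psi_q(x_i+td_i)-\psi_q(x_i)\le-\alpha t\delta\epsilon$, if $\psi_q(x_i)>0$ (Phase 1);
- $f(x_i+td_i)-f(x_i)\le-\alpha t\delta\epsilon$ and $\psi_q(x_i+td_i)\le0$, otherwise (Phase 2).

Take $t_i=0$ if there is no such $t$. Set $x_{i+1}=x_i+t_id_i$, increase $i$ by one and go to Step 2. □

An *iteration* is one execution of Step 4. Note that $\epsilon\ge\epsilon_q$ in every iteration, and that mesh $q$ is refined only at a point where $\tau_i\ge-2\delta\epsilon_q$ with $\tau_i\ge-\delta\epsilon$ for some $\epsilon<2\epsilon_q$.

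By quadratic programming duality (cf. [1, Proposition 4.1]), the optimal value of (2.1) is

$$\tau=-\min_\mu\Big\{\tfrac12\Big\|\mu_0\nabla f(x)+\sum_{\omega\in W}\mu_\omega\nabla_x\phi(x,\omega)\Big\|^2+\gamma\mu_0\psi_q^+(x)\Big\},\tag{2.2}$$

where $\mu$ ranges over the unit simplex. For a minimizing $\mu$, the vector inside the norm is $-d$, and $v=-\|d\|^2-\gamma\mu_0\psi_q^+(x)$.

Suppose $G$ bounds the norms of the gradients at $x$. In every iteration, the number $w=-v$ then satisfies

$$w>\delta\epsilon,\qquad\|d\|^2\le w\le G\|d\|\le G^2.\tag{2.3}$$

The bound $w\le G\|d\|$ comes from the first constraint of (2.1) in Phase 2. In Phase 1 it comes from the leftmost maximizer over $\Omega_q$, which belongs to $W$.

**Proposition 2.1.** If a run refines the mesh infinitely often, every accumulation point of its refinement points is a Kuhn-Tucker point.

*Proof.* At a refinement point, the minimum in (2.2) is at most $2\delta\epsilon_q$, and the points of $W$ are $2\epsilon_q$-active. By Carathéodory's theorem, at most $n+1$ of the $\mu_\omega$ need be nonzero. Along a subsequence tending to $\bar x$, we obtain in the limit

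$$\mu_0\nabla f(\bar x)+\sum_j\mu_j\nabla_x\phi(\bar x,\omega_j)=0,\qquad\mu_0\max\{0,\psi(\bar x)\}=0,$$

with $\phi(\bar x,\omega_j)=\max\{0,\psi(\bar x)\}$ whenever $\mu_j>0$. Assumption 2 excludes $\mu_0=0$, and the claim follows. □

The statement that a fine enough initial mesh suffices can thus be formalized as follows, for a given problem and given parameters.

**Property F.** For every compact set $X$ there is a $\bar q$ such that every run with $q_0\ge\bar q$, whose iterates lie in $X$, refines the mesh infinitely often.

A run is said to *fail* if it refines finitely often and converges to a point that is not a Kuhn-Tucker point.

Finally, let $M=(M_k)_{k\ge0}$ be a positive log-convex sequence with $M_0=1$. The Denjoy–Carleman class $C\{M\}$ consists of the functions $u\in C^\infty[0,1]$ with $\sup|u^{(k)}|\le C^{k+1}M_k$ for some $C$ and all $k$. It is *quasi-analytic* if only the zero function in it vanishes at some point together with all its derivatives. The Denjoy–Carleman theorem [8, Theorem 1.3.8] states that this holds if and only if

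$$\sum_k M_k/M_{k+1}=\infty.\tag{2.4}$$

For instance, $M_k=k!$ gives the analytic functions, while $M_k=(k!)^2$ violates (2.4). We denote by $\mathcal P\{M\}$ the set of problems satisfying Assumptions 1–3 in which $f$ and $\phi$ are $C^\infty$ and every profile lies in $C\{M\}$.

## 3. Failure on Arbitrarily Fine Meshes

The first three examples are linear problems in $x=(\xi,\eta)$, of the form

$$f(x)=\xi,\qquad\phi(x,\omega)=a(\omega)\eta+b(\omega)-\xi.\tag{3.1}$$

In each of them, $a$ is continuous and strictly increasing, and vanishes at an irrational $\omega^*\in(0,1)$. The function $b$ is continuous, with unique maximizer $\omega^*$, and $\max(a\eta+b)>b(\omega^*)$ for $\eta\ne0$. Assumptions 1 and 2 then hold, and by convexity the only Kuhn-Tucker point is $x^*=(b(\omega^*),0)$.

Call mesh $q$ *blocking* if there is a $\rho\in(0,1]$, with $\rho^2\ge20\delta\epsilon_q$, such that for each $x$ either $a\ge\rho$ at all left local maximizers or $a\le-\rho$ at all of them.

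**Lemma 3.1.** For such a problem:

(i) no run refines a blocking mesh;

(ii) every run that refines finitely often fails;

(iii) if infinitely many meshes are blocking, Property F does not hold.

*Proof.* (i) The vector inside the norm in (2.2) lies on a segment from $(1,0)$ to a point $(-1,\bar a)$ with $|\bar a|\ge\rho$. Its squared norm is at least $\bar a^2/(4+\bar a^2)\ge\rho^2/5$. Hence $\tau\le-2\delta\epsilon_q<-\delta\epsilon$ whenever $\epsilon<2\epsilon_q$.

(ii) Let $q$ be the final mesh. Each iteration on it lowers $\psi_q$ (Phase 1) or $f$ (Phase 2) by at least $\alpha\delta\epsilon_qt_i$, and Phase 2 is never left. Since $a(0)<0<a(1)$, we have $f\ge\min\{b(0),b(1)\}$ in Phase 2. Thus $\sum t_i<\infty$. The $d_i$ are bounded, so $x_i$ converges.

Suppose the limit is $x^*$. As $\omega^*\notin\Omega_q$, we have $\psi_q(x^*)<0$. For large $i$, all steps up to some fixed $\bar t>0$ then keep $\psi_q\le0$. They also pass the test on $f$, because $f$ is linear and $\langle\nabla f,d_i\rangle<-\delta\epsilon$. So $t_i$ is bounded away from zero, a contradiction.

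(iii) Fix a feasible $x_0$ and let $q_0$ be blocking. The run never refines. It stays in the compact set $\{x\mid\xi\le\xi_0,\ \phi(x,0)\le0,\ \phi(x,1)\le0\}$, which does not depend on $q_0$. □

We begin with schedules that decrease too fast.

**Problem 1.** Problem (3.1) with $a(\omega)=A(\omega-\omega^*)$, $A>0$, and $b=-a^2$. □

**Proposition 3.2.** If $\liminf q^2\epsilon_q<\infty$, then $A$ and $\omega^*$ can be chosen so that Problem 1 does not have Property F. If $\sup q^2\epsilon_q<\infty$, then every run fails, for every irrational $\omega^*$ and all large $A$.

*Proof.* Profiles are strictly concave, so there is exactly one left local maximizer. Suppose that $q^2\epsilon_q\le C$, $A^2\ge320\,\delta C$, $q\ge A/4$ and

$$\mathrm{dist}(q\omega^*,\mathbb Z)\ge1/4.\tag{3.2}$$

Then mesh $q$ is blocking, with $\rho=A/(4q)$.

For each $q$, (3.2) holds on a set of $\omega^*$ of measure $1/2$. Given infinitely many $q$ with $q^2\epsilon_q\le C$, Fatou's lemma therefore provides an irrational $\omega^*$ satisfying (3.2) for infinitely many of them. This proves the first claim.

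If the distance in (3.2) is less than $1/4$, it doubles when $q$ doubles, and it is never zero. So (3.2) holds infinitely often along each sequence $2^jq_0$. Lemma 3.1 now gives the second claim. □

After a shift of $\eta$, the first example of [1] has the form (3.1) with $a(\omega)=\omega^2+\omega-1$ and $\omega^*=(\sqrt5-1)/2$. Its profiles are strictly concave or strictly increasing, and $|a(\omega)|\ge|\omega-\omega^*|$. The same proof shows that every run on it fails if $\delta\epsilon_q\le1/(320q^2)$ for all $q$.

In the remaining examples the schedule is arbitrary.

**Problem 2.** Fix an irrational $\omega^*\in(0,1)$. Put $e_q=\mathrm{dist}(\omega^*,\Omega_q)>0$, $\rho_q=(20\delta\epsilon_q)^{1/2}$ and

$$m(s)=s+\sup_q\rho_q\min\{1,s/e_q\},\qquad s\ge0.$$

Take (3.1) with $a(\omega)=\mathrm{sign}(\omega-\omega^*)\,m(|\omega-\omega^*|)$ and $b=-a^2$. □

**Proposition 3.3.** Every profile of Problem 2 has exactly one local maximizer. Yet every run fails, and Property F does not hold.

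*Proof.* Since $\rho_q\to0$, the function $m$ is a uniform limit of continuous functions. It is strictly increasing and $m(0)=0$. Each profile is a strictly concave function of $a(\omega)$, so it has one local maximizer, and one left local maximizer on each mesh. On $\Omega_q$ we have $|a|\ge m(e_q)\ge\rho_q$. Hence all sufficiently fine meshes are blocking, and Lemma 3.1 applies. □

Problem 2 is not Lipschitz in $\omega$. Smooth examples need a different mechanism: many consecutive mesh points will take the same value, so that the left local maximizer jumps across them.

**Lemma 3.4.** Suppose (2.4) fails. For every nondegenerate compact interval $J$ there is a nondecreasing $C^\infty$ function $S$, equal to $0$ on the left of $J$ and to $1$ on its right, such that $S'$ is log-concave and $|S^{(j)}|\le CM_j$ for some $C$ and all $j$.

*Proof.* Let $r_0\ge r_1\ge\dots>0$ be summable. By [8, Theorem 1.3.5], the convolutions of the uniform densities on the intervals $[0,r_j]$ converge to a $C^\infty$ density $u$, supported in $[0,\sum r_j]$, with $|u^{(j)}|\le2^j/(r_0\cdots r_j)$. Convolutions and limits preserve log-concavity [9], so $u$ is log-concave.

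Take $r_j=\min\{r,2M_j/M_{j+1}\}$, with $r>0$ so small that $\sum r_j$ is less than the length of $J$. For all large $j$ the minimum is attained by the second entry, so $|u^{(j)}|\le CM_{j+1}$. A translate of a primitive of $u$ has the required properties. □

**Problem 3.** Suppose (2.4) fails. Fix an irrational $\omega^*\in(\frac13,\frac23)$, and a sequence $j_1,j_2,\dots$ in which every odd positive integer occurs infinitely often. Put $\rho_1=1/8$. Given $\rho_k$, choose $q_k$, equal to $j_k$ times a power of two and larger than its predecessors, such that

$$1/q_k\le\rho_k/2,\qquad80\,\delta\epsilon_{q_k}\le\rho_k^2,$$

and put $\rho_{k+1}=\frac12\mathrm{dist}(\omega^*,\Omega_{q_k})\le\rho_k/8$. Let $S_k$ and $C_k$ be given by Lemma 3.4 for $J=[\rho_k,2\rho_k]$, and put $c_k=2^{-k}/C_k$. Take (3.1) with

$$a(\omega)=\omega-\omega^*,\qquad b(\omega)=-\sum_{k\ge1}c_kS_k(|\omega-\omega^*|).\qquad\square$$

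**Proposition 3.5.** Problem 3 belongs to $\mathcal P\{M\}$. Every run on it fails, whatever $x_0$ and $q_0$, and Property F does not hold.

*Proof.* Each term of the series is smooth, and $|b^{(j)}|\le M_j$ for all $j$. The only maximizer of $b$ is $\omega^*$, and $b'(\omega^*)=0$. Thus the conditions stated after (3.1) hold.

We check Assumption 3. For $\eta=0$ it is clear. Let $\eta>0$; the case $\eta<0$ is symmetric. An interior maximizer satisfies $b'(\omega)=-\eta$. It therefore lies in some interval $\omega^*+[\rho_k,2\rho_k]$ and solves $c_kS_k'(\omega-\omega^*)=\eta$. Only finitely many $k$ qualify, since $c_kS_k'\le2^{-k}M_1$. If $\eta<\max c_kS_k'$, log-concavity leaves at most two solutions. If $\eta=\max c_kS_k'$, the profile is nondecreasing on that interval and strictly increasing just beyond it, so the interval contains no maximizer. Hence $\Omega(x)$ is finite.

Now consider mesh $q_k$. Let $\omega^-$ and $\omega^+$ be its first and last points within distance $\rho_k$ of $\omega^*$. Then $a(\omega^-)\le-\rho_k/2$ and $a(\omega^+)\ge\rho_k/2$. All mesh points are at distance at least $2\rho_{k+1}$ from $\omega^*$, so $b=-\sum_{j>k}c_j$ at every mesh point from $\omega^-$ to $\omega^+$. Along the mesh, $b$ is therefore nondecreasing up to $\omega^+$ and nonincreasing from $\omega^-$ on.

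If $\eta>0$, the profile is strictly increasing along the mesh up to $\omega^+$, so all left local maximizers are $\ge\omega^+$. If $\eta\le0$, it is nonincreasing from $\omega^-$ on, so all of them are $\le\omega^-$. Thus mesh $q_k$ is blocking, with $\rho=\rho_k/2$. Every sequence $2^jq_0$ contains some $q_k$, and Lemma 3.1 completes the proof. □

In Problem 3, the profile at $x^*$ has infinitely many local maximizers. The last example shows that forbidding this is not enough.

**Problem 4.** Put $\ell_k=4^{-k}$ and $I_k=[\ell_k,2\ell_k]$ for $k\ge1$. Let $B_0$ be a $C^\infty$ function on $[0,1]$ with $B_0(0)=0$, equal to a constant $\sigma_k>0$ on $I_k$, and strictly increasing on each remaining interval. We require

$$\sigma_{k+1}\le\sigma_k/2,\qquad\sigma_k\le\ell_k/128.$$

A sum of smooth steps of rapidly decreasing heights will do. Choose integers $N_1<N_2<\cdots$ such that

$$q\ge N_k\quad\text{implies}\quad1/q\le\ell_k/8\ \text{ and }\ \delta\epsilon_q\le\ell_k^2/512,$$

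and put $Q_k=4^kN_{k+1}!$. Then $I_k$ is a union of cells of mesh $Q_k$.

Let $R_k$ vanish outside $I_k$. On each of these cells, let it be a nonzero multiple of the derivative of the bump $\exp(-1/(1-s^2))$, rescaled to the cell. Take the multiple so small that $|R_k|\le\sigma_k/2$ and the derivatives of $R_k$ up to order $k$ are bounded by $2^{-k}$. With $B=B_0+\sum R_k$, $b(\omega)=-\int_0^\omega B$ and $x=(\xi,\eta,\zeta)$, take

$$f(x)=\xi-\eta\zeta,\qquad\phi(x,\omega)=\eta\omega+b(\omega)-\xi.\qquad\square$$

**Proposition 3.6.** Problem 4 has $C^\infty$ data and satisfies Assumptions 1–3. Each of its profiles has finitely many critical points. For every $q_0\ge N_1$ there is a nonempty open set of starting points from which the run fails, and Property F does not hold.

*Proof.* The function $B$ is $C^\infty$, vanishes only at $0$, and is piecewise strictly monotone away from $0$. So it takes each value finitely often, which gives the claims on the profiles. Assumption 2 holds because $\partial\phi/\partial\xi=-1$. At a Kuhn-Tucker point, the third coordinate gives $\eta=0$. Then $\Omega(x)=\{0\}$, and the second coordinate gives $\zeta=0$.

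Let $N_k\le q=q_0<N_{k+1}$, so that $\Omega_q\subset\Omega_{Q_k}$. Write $\ell=\ell_k$ and $\sigma=\sigma_k$. We have $B\le\sigma$ on the left of $I_k$ and $B\ge\sigma$ on its right. Also, $B$ has mean $\sigma$ on each cell of mesh $Q_k$ in $I_k$.

Let $\omega^-$ and $\omega^+$ be the first and last points of $\Omega_q$ in $I_k$. Along $\Omega_q$, the function $\sigma\omega+b(\omega)$ is nondecreasing up to $\omega^+$ and nonincreasing from $\omega^-$ on. As in the preceding proof, all left local maximizers are $\ge\omega^+$ if $\eta>\sigma$, and all are $\le\omega^-$ otherwise.

Consider the slab $Z=\{x\mid|\zeta-3\ell/2|\le\ell/8\}$. In it, $\omega^+-\zeta\ge\ell/4$ and $\zeta-\omega^-\ge\ell/4$. For $x\in Z$, the vector $g$ inside the norm in (2.2) is a convex combination of $(1,-\zeta,-\eta)$ and a point $(-1,\bar\omega,0)$ with $\bar\omega\in[0,1]$ and $|\bar\omega-\zeta|\ge\ell/4$. Its first two components satisfy

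$$2g_2=(\bar\omega-\zeta)-g_1(\bar\omega+\zeta).$$

Hence $|g_1|+|g_2|\ge\ell/8$, and

$$\|d\|^2\ge\ell^2/128,\qquad\tau\le-\ell^2/256\le-2\delta\epsilon_q.\tag{3.3}$$

So the mesh is not refined while the iterates are in $Z$.

Put $f_c=\sigma\omega^++b(\omega^+)-3\sigma\ell/2$. If $x\in Z$ and $\psi_q(x)\le0$, the constraints at $\omega^-$ and $\omega^+$ give

$$f(x)\ge f_c-\sigma\ell/8+|\eta-\sigma|\,\ell/4.\tag{3.4}$$

Let $x_0$ lie in the open set defined by

$$\psi_q(x)<0,\qquad f(x)<f_c+\sigma\ell/8,\qquad|\zeta-3\ell/2|<\ell/16.$$

This set contains points with $\eta=\sigma$ and $\zeta=3\ell/2$. Suppose $x_0,\dots,x_j\in Z$. By (3.4), $|\eta_i|\le2\sigma$ for $i\le j$, so the third component of $d_i$ is at most $2\sigma$ in absolute value. The Hessian of $f$ has norm one, so by (3.3)

$$f(x_i)-f(x_{i+1})\ge t_i\|d_i\|^2/2\ge t_i\ell^2/256.$$

With (3.4), this yields $\sum_{i<j}t_i\le64\sigma/\ell\le1/2$. Since $t_j\le1$, we get $|\zeta_{j+1}-\zeta_0|\le3\sigma<\ell/16$, and $x_{j+1}\in Z$.

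By induction, the run stays in $Z$, never refines, and has $\sum t_i\le1/2$. It converges to a point with $\zeta>0$, which is not a Kuhn-Tucker point. The bounds on $f$, $\eta$ and $\zeta$ place all these runs in one compact set. □

## 4. Convergence Analysis

We now show that the examples exhibit all the obstructions. Let $X\subset\mathbb R^n$.

**Assumption 4.** There are $G,L,\Lambda>0$ such that, at points within unit distance of $X$:

- $\nabla f$ and $\nabla_x\phi$ are bounded in norm by $G$ and are $L$-Lipschitz in $x$;
- $\nabla_x\phi$ is $\Lambda$-Lipschitz in $\omega$.

This holds for every compact $X$ if the gradients are locally Lipschitz. We put

$$\kappa=\big(2\Lambda/(1-\alpha)\big)^2.$$

Say that a mesh point $\omega$ *climbs to* $\omega'$ if the profile is nondecreasing along the mesh points as one moves from $\omega$ to $\omega'$.

**Lemma 4.1.** Every mesh point climbs to a left local maximizer.

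*Proof.* If the left neighbor has a value at least as large, move left for as long as this remains true. Otherwise, move right for as long as the value strictly increases. In both cases the final point is a left local maximizer. □

**Lemma 4.2.** Let Assumption 4 hold. Consider an iteration at $x\in X$, and put $w=-v$ and $s_0=\sqrt{w/\kappa}$. Suppose $D>0$ is such that

$$\phi(x,\omega')-\phi(x,\omega)\ge D|\omega'-\omega|\tag{4.1}$$

whenever $\omega$ climbs to $\omega'$ and $|\omega'-\omega|>s_0$. Then the step taken is at least $\beta\bar t$, where

$$\bar t=\min\Big\{1,\ \frac1G,\ \frac{1-\alpha}L,\ \frac{\epsilon}{2G^2},\ \frac D{\Lambda\sqrt w}\Big\}.\tag{4.2}$$

*Proof.* Let $0<t\le\bar t$, so that $t\|d\|\le1$. We show that, for every $\omega\in\Omega_q$,

$$\phi(x+td,\omega)\le\psi_q^+(x)-\alpha tw.\tag{4.3}$$

Let $\omega$ climb to the left local maximizer $\omega'$, and put $s=|\omega'-\omega|$.

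If $\omega'$ is not $\epsilon$-active, then neither is $\omega$. By (2.3),

$$\phi(x+td,\omega)\le\psi_q^+(x)-\epsilon+tG^2\le\psi_q^+(x)-tG^2,$$

which implies (4.3).

If $\omega'$ is $\epsilon$-active, then $\langle\nabla_x\phi(x,\omega'),d\rangle\le-w$. Using $\|d\|^2\le w$ and $Lt\le1-\alpha$, we obtain

$$\phi(x+td,\omega)\le\phi(x,\omega)-tw+t\Lambda s\sqrt w+\tfrac12(1-\alpha)tw.$$

For $s\le s_0$, the third term is at most $\frac12(1-\alpha)tw$. For $s>s_0$, it is at most $Ds$, while $\phi(x,\omega)\le\psi_q^+(x)-Ds$ by (4.1). In both cases (4.3) follows.

In Phase 2 we also have $f(x+td)-f(x)\le-tw+\frac12(1-\alpha)tw\le-\alpha tw$. Since $w>\delta\epsilon$, every $t\in(0,\bar t\,]$ passes the test of Step 4. □

**Proposition 4.3.** Let $X$ be compact and let Assumption 4 hold. Suppose that no profile with $x\in X$ takes the same value at $r+1$ consecutive points of $\Omega_q$, and that

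$$\delta\epsilon_q\ge\kappa r^2/q^2.\tag{4.4}$$

Then no run with iterates in $X$ remains on mesh $q$ forever.

*Proof.* By compactness, the oscillation of these profiles over any $r+1$ consecutive mesh points is at least some $D>0$. By (2.3) and (4.4), $s_0\ge rh$. A climb longer than $s_0$ therefore gains at least $D$, and (4.1) holds because $|\omega'-\omega|\le1$.

By Lemma 4.2, the steps on mesh $q$ are bounded away from zero. Each iteration then lowers $\psi_q$ (Phase 1) or $f$ (Phase 2) by a fixed amount. Both functions are bounded on $X$, and Phase 2 is never left on a given mesh. So only finitely many iterations take place on it. □

Say that the problem has *order $p$ on $X$*, where $p\ge2$, if its profiles are $C^p$ and there are $c>0$ and $\lambda\in(0,1]$ with the following property. For each $x\in X$ and each subinterval of $[0,1]$ of length at most $\lambda$, there is a $k\in\{1,\dots,p\}$ such that $|\partial_\omega^k\phi(x,\cdot)|\ge c$ on that subinterval.

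**Lemma 4.4.**

(i) A profile with at most $m$ local maximizers on $[0,1]$, strict or not, does not take the same value at $2m+3$ points.

(ii) If (2.4) holds, every problem in $\mathcal P\{M\}$ has some order $p$ on each compact $X$. For $q\ge p/\lambda$, no profile with $x\in X$ takes the same value at $p+1$ consecutive mesh points.

*Proof.* (i) Suppose the values at $\omega_0<\dots<\omega_{2m+2}$ are equal. The maximum over each interval $[\omega_{2j},\omega_{2j+2}]$ is attained in its interior, at $\omega_{2j+1}$ if nowhere else. This gives $m+1$ local maximizers.

(ii) By Assumption 3 no profile is constant. By quasi-analyticity, at each $(x,\omega)$ some derivative $\partial^k_\omega\phi$ with $k\ge1$ is nonzero. Cover $X\times[0,1]$ by finitely many open sets, on each of which one such derivative is bounded away from zero. This yields $p$ and $c$, and a Lebesgue number of the cover yields $\lambda$. The last claim follows from Rolle's theorem. □

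Together with Section 3, these results give the main theorem.

**Theorem 4.5.** Fix the parameters of Algorithm L, including the schedule.

(a) Consider the problems satisfying Assumptions 1–3 for which $\nabla f$ and $\nabla_x\phi$ are locally Lipschitz and the number of local maximizers of $\phi(x,\cdot)$ is bounded on bounded sets of $x$. All of them have Property F if and only if $q^2\epsilon_q\to\infty$.

(b) For every schedule, Property F fails for some problem if, in (a), Lipschitz continuity in $\omega$ is dropped. The same is true if the number of local maximizers is only required to be finite for each $x$.

(c) All problems in $\mathcal P\{M\}$ have Property F if and only if $C\{M\}$ is quasi-analytic and $q^2\epsilon_q\to\infty$. If $C\{M\}$ is not quasi-analytic, then $\mathcal P\{M\}$ contains a linear problem in two variables on which every run fails.

*Proof.* Consider sufficiency in (a) and (c), and let $X$ be compact. Lemma 4.4 provides one $r$ for which the first hypothesis of Proposition 4.3 holds for all large $q$. If $q^2\epsilon_q\to\infty$, then (4.4) also holds for all large $q$, and Property F follows.

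Problem 1 has quadratic, strictly concave profiles. It thus belongs to the class in (a) and to every $\mathcal P\{M\}$. By Proposition 3.2, the condition $q^2\epsilon_q\to\infty$ is necessary. Part (b) follows from Propositions 3.3 and 3.6. The rest of (c) is Proposition 3.5. □

## 5. Number of Iterations

For problems of finite order, the compactness argument in Proposition 4.3 can be replaced by a classical finite difference estimate.

**Theorem 5.1.** Let Assumption 4 hold, and let the problem have order $p$ on $X$. Suppose that

$$q\ge2p/\lambda,\qquad\delta\epsilon_q\ge\kappa p^2/q^2,\qquad\epsilon_q\le1.$$

Then every iteration on mesh $q$ at a point of $X$ lowers $\psi_q$ (Phase 1) or $f$ (Phase 2) by at least $c'\epsilon_q^{\nu}$, where $\nu=\max\{2,p/2\}$. The constant $c'>0$ depends only on $p,G,L,\Lambda,c,\lambda,\alpha,\beta,\delta$. In particular, a run in a compact $X$ spends $O(\epsilon_q^{-\nu})$ iterations on such a mesh.

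*Proof.* Consider a climb of length $s=Nh>s_0$. Since $s_0\ge ph$, we have $N\ge p$. Take its first $N'=\min\{N,\lfloor\lambda q\rfloor\}\ge p$ cells. Their total length $s'$ satisfies $\lambda s/2\le s'\le\lambda$. On them, $|\partial_\omega^k\phi|\ge c$ for some $k\le p$.

Form the $k$-th difference of the profile at $k+1$ of these mesh points, with spacing $e=\lfloor N'/k\rfloor h\ge s'/(2p)$. By the mean value theorem for differences, its absolute value is at least $ce^k$. It is also at most $2^k$ times the gain of the climb. The gain is therefore at least

$$c\,(e/2)^k\ge c\,\big(s'/(4p)\big)^p\ge c_0s^p,\qquad c_0=c\,\big(\lambda/(8p)\big)^p.$$

Thus (4.1) holds with $D=c_0s_0^{p-1}$. The last entry in (4.2) is then a constant times $w^{(p-2)/2}$, and $w>\delta\epsilon_q$. By Lemma 4.2, $t_i$ is at least a constant times $\epsilon_q^{\nu-1}$. The decrease is at least $\alpha\delta\epsilon_qt_i$. □

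The next example shows that the exponent is exact.

**Problem 5.** Let $p\ge4$ be even and $0<\sigma\le1$. With $x=(\xi,\eta,\zeta)$ and $u=\omega-\frac13$, take

$$f(x)=\xi-\sigma\zeta,\qquad\phi(x,\omega)=\eta u-u^p-\xi.\qquad\square$$

This problem satisfies Assumptions 1–4 and has order $p$ on $X=\mathbb R^3$, with constants independent of $\sigma$. Its objective is unbounded below, and we count the iterations needed to lower it by one unit.

**Theorem 5.2.** Let $\delta\epsilon_q=\kappa'/q^2$ for some constant $\kappa'>0$, and put $K=\max\{1,\sqrt{11\kappa'}\}$. For $q$ large and not divisible by $3$, run Algorithm L on Problem 5 with $\sigma=K/q$, $x_0=0$, $q_0=q$ and $\epsilon=\epsilon_q$. Then the mesh is never refined. At least $c''\epsilon_q^{-p/2}$ iterations with $W\ne\emptyset$ are needed to reach $f\le-1$, where $c''>0$ does not depend on $q$.

*Proof.* Projecting the gradients on the $(\xi,\zeta)$-plane in (2.2) gives $\tau\le-\sigma^2/10<-\delta\epsilon_q$. So $\epsilon$ and $q$ never change, and the run is in Phase 2 throughout.

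Profiles are strictly concave, so $W$ is either empty or consists of one maximizer $u_i$ over the mesh. All mesh points have $|u|\ge h/3$. If $W$ is empty, then $d_i=(-1,0,\sigma)$. Otherwise, with $Q=4+u_i^2+\sigma^2\in[4,6]$, the minimizer in (2.2) has $\mu_0=(2+u_i^2)/Q\in(0,1)$, and

$$d_i=\frac1Q\big(\sigma^2-u_i^2,\ -(2+\sigma^2)u_i,\ (2+u_i^2)\sigma\big),\tag{5.1}$$

$$\langle\nabla f,d_i\rangle=\langle\nabla_x\phi,d_i\rangle=-\|d_i\|^2,\qquad\|d_i\|^2\le u_i^2+\sigma^2.$$

Let $j$ be the first index with $f(x_j)\le-1$; if there is none, nothing is to be proved. Among the iterations before $j$, let $T_0$ be the sum of the steps with $W$ empty. Over the other iterations, put $T=\sum t_i$ and $U=\sum t_iu_i^2$.

Let $\Psi(\eta)$ be the maximum of $\eta u-u^p$ over the mesh, so that $\psi_q=\Psi(\eta)-\xi$. The two mesh points adjacent to $u=0$ show that $\Psi\ge-h^p$. Hence $\xi_j\ge-h^p$, and the first components of the directions give

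$$T_0+U/6\le\sigma^2T/4+h^p.$$

It follows that

$$1\le-f(x_j)\le2T_0+U+\sigma^2T\le\tfrac52\sigma^2T+6h^p.$$

For $h^p\le1/20$, these two inequalities yield

$$\sigma^2T\ge1/4,\qquad U\le3\sigma^2T.\tag{5.2}$$

An iteration with $W$ empty increases $\psi_q$ by $t_i$. Any other iteration changes $\psi_q$ by $E_i-t_i\|d_i\|^2$, where

$$E_i=\Psi(\eta_{i+1})-\Psi(\eta_i)-u_i(\eta_{i+1}-\eta_i)\ge0.$$

Since $\psi_q(x_j)\le0$ and $\psi_q(x_0)\ge-h^p$, summation and (5.2) give

$$\sum E_i\le h^p+U+\sigma^2T\le5\sigma^2T.\tag{5.3}$$

Call an iteration with $W\neq\emptyset$ *central* if $|u_i|\le4\sigma$. By (5.2), the steps of the central iterations sum to at least $3T/4$. Consider one of them. By (5.1),

$$|\eta_{i+1}-\eta_i|\ge t_i|u_i|/3\ge t_i\sigma/(9K).$$

Comparing $u_i$ with its two neighbors shows that $|\eta_i|\le p(5\sigma)^{p-1}$. For large $q$ there is a mesh point $u'$ such that $u'-u_i$ has the sign of the second component of $d_i$, and

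$$180K\sigma\le|u'-u_i|\le(180K+1)\sigma.$$

Bounding $\Psi(\eta_{i+1})$ below by $\eta_{i+1}u'-u'^p$, we find

$$E_i\ge(\eta_{i+1}-\eta_i)(u'-u_i)+\eta_i(u'-u_i)-u'^p\ge20\sigma^2t_i-C\sigma^p,$$

where $C$ depends only on $p$ and $K$.

If there are $N$ central iterations, (5.3) now gives $15\sigma^2T-CN\sigma^p\le5\sigma^2T$. By (5.2), $N\ge\frac52C^{-1}\sigma^{-p}$. Since $\sigma^2$ is a constant multiple of $\epsilon_q$, the proof is complete. □

For $\kappa'\ge\kappa p^2$, Theorems 5.1 and 5.2 both apply, and the number of iterations has exact order $\epsilon_q^{-p/2}$. The lower bound uses nothing about the line search except that it preserves $\psi_q\le0$.

Suppose instead that $W$ consists of all $\epsilon$-active points, as in [2]. The proof of Lemma 4.2 then applies with $\omega'=\omega$, and the last entry in (4.2) disappears. In the setting of Theorem 5.2, the level $f\le-1$ is reached in $O(\epsilon_q^{-2})$ iterations, hence with $O(q\epsilon_q^{-2})=O(\epsilon_q^{-5/2})$ gradient evaluations. For $p\ge6$ and large $q$, this is fewer than Algorithm L requires.

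## 6. Discussion

The failure observed in [1] is not confined to coarse meshes. For analytic data satisfying Assumptions 1–3, a schedule such as $\epsilon_q=1/q$ is safe for bounded runs on fine enough meshes, and (4.4) says how fine. It is tempting to take $\epsilon_q$ proportional to $1/q^2$, the typical order of the discretization error in the optimal value [6]. This is exactly the borderline case, in which the outcome depends on the constant. Without quasi-analyticity or a bound on the number of local maximizers, no schedule is safe for all problems. The convergence theorem of [1] for the algorithm with memory needs only Assumptions 1 and 2, so it covers all of our examples.

The exponent $p/2$ has a simple explanation. In Problem 5, $\psi$ has a Hölder continuous gradient of exponent $1/(p-1)$, and $\epsilon^{-p/2}$ is the familiar bound for gradient descent to reach a gradient norm of order $\sqrt\epsilon$ on such a function [10]. Theorem 5.1 shows that the same bound holds, for $p\ge4$, with several competing maximizers and on a finite mesh. We do not claim that it is sharp for $p=2$ or for odd $p$.

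All our results concern Algorithm L, that is, the description of [3] given in [1]. They say nothing about versions with additional refinement rules, such as refining after a short step. One variant adds to $W$ the mesh points at which $\phi=\psi_q^+$. The convergence results and Theorem 5.1 hold for it with the same proofs. It coincides with Algorithm L unless two adjacent mesh points are exactly active at some iterate, so the negative results apply to every run that avoids such a tie.

## References

[1] E. R. Panier and A. L. Tits, "Globally Convergent Algorithms for Semi-Infinite Optimization Problems Arising in Engineering Design," Technical Report SRC TR 87-28, Systems Research Center, University of Maryland, 1987.

[2] E. Polak and D. Q. Mayne, "An Algorithm for Optimization Problems with Functional Inequality Constraints," *IEEE Trans. Automat. Control*, 21, pp. 184–193, 1976.

[3] C. Gonzaga, E. Polak and R. Trahan, "An Improved Algorithm for Optimization Problems with Functional Inequality Constraints," *IEEE Trans. Automat. Control*, 25, pp. 49–54, 1980.

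[4] P. Wolfe, "On the Convergence of Gradient Methods Under Constraints," IBM Research Report RC 1752, 1967.

[5] J. L. Zhou and A. L. Tits, "An SQP Algorithm for Finely Discretized Continuous Minimax Problems and Other Minimax Problems with Many Objective Functions," *SIAM J. Optim.*, 6, pp. 461–487, 1996.

[6] G. Still, "Discretization in Semi-Infinite Programming: The Rate of Convergence," *Math. Programming*, 91, pp. 53–69, 2001.

[7] V. Duval and G. Peyré, "Sparse Spikes Deconvolution on Thin Grids," arXiv:1503.08577, 2015.

[8] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Berlin, Springer-Verlag, 1983.

[9] A. Prékopa, "On Logarithmic Concave Measures and Functions," *Acta Sci. Math. (Szeged)*, 34, pp. 335–343, 1973.

[10] M. Yashtini, "On the Global Convergence Rate of the Gradient Descent Method for Functions with Hölder Continuous Gradients," *Optim. Lett.*, 10, pp. 1361–1370, 2016.
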